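# Which Mirror Maps Make Q-learning Converge?

Claude

*Autonomous unpublished manuscript*

## Abstract

Tabular Q-learning converges on every discounted Markov decision process, in whatever order the entries of the table are updated. This paper determines which mirror maps preserve that guarantee. For tables with at least four entries, a twice continuously differentiable, smooth and strongly convex map does so exactly when its conjugate is a separable function plus a function of the sum of the coordinates, subject to one explicit curvature inequality. The p-norm link proposed for sparse Q-learning loses the guarantee. For every $p>2$ and every positive discount factor, there is a problem with one state on which, under uniform exploration, its iterates are bounded but almost surely have no limit. For fixed $p$, the largest discount factor that ensures convergence on all tables of size $n$ is of order $n^{-(1-1/p)}$. Letting $p$ decrease to $2$, at any speed, restores convergence.

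*Mirror-descent Q-learning*, introduced by Mahadevan and Liu [ML12], adds the temporal-difference (TD) error to a dual vector and recovers action values through a link function. Their analysis concerns on-policy evaluation, while most of their experiments concern control with the p-norm link. This leaves a basic question. Suppose the action values are stored in a table, so that nothing is approximated. For which links does the convergence theorem for Q-learning [WD92, Tsi94] remain true?

The closest results give sufficient conditions for linear links. Achiam, Knight and Abbeel [AKA19] show that the expected update with kernel $H$, sampling distribution $D$ and small stepsize contracts in the maximum norm under the dominance condition $(1+\gamma)\sum_{j\ne i}|H_{ij}|D_j<(1-\gamma)H_{ii}D_i$. Only diagonal kernels satisfy this for all $D$, or for all $\gamma$. Lim and Lee [LL25] prove convergence of linear Q-learning under a dominance condition that depends on the problem. Saha et al. [SMS+26] prove convergence for a preconditioner that shares updates among actions, under a fixed behavior policy. Other work changes the TD update itself [LML12], or places the mirror map on the policy simplex, where separability also matters [LW26a, LW26b]. We give a necessary and sufficient condition that covers nonlinear links and does not involve the problem, the discount factor or the sampling rule.

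## 1 Technical Background

### 1.1 Reinforcement Learning

Consider a finite Markov decision process (MDP) with discount factor $\gamma\in[0,1)$ and rewards of finite variance. Number its state-action pairs $1,\dots,n$. Let $T$ be the Bellman optimality operator on $\mathbb R^n$ and $Q^*$ its fixed point. Writing $x=Q-Q^*$, we have

$$\gamma\min_j x_j-x_i\;\le\;(TQ-Q)_i\;\le\;\gamma\max_j x_j-x_i. \tag{1}$$

A *schedule* chooses, from the history before step $t$, a pair $i_t$ and a stepsize $\alpha_t\in[0,1]$ such that, almost surely,

$$\sum_{t:\,i_t=i}\alpha_t=\infty\ \text{ for every } i,\qquad \sum_t\alpha_t^2<\infty .$$

As in [WD92, Tsi94], the pairs need not form a trajectory. Ordinary Q-learning converges under every schedule.

### 1.2 Mirror Maps and Link Functions

A *mirror map* [NY83, BT03] will be a convex function $\psi$ whose gradient is a homeomorphism of $\mathbb R^n$. The inverse of $\nabla\psi$ is the *link* $\nabla\psi^*$, where $\psi^*$ is the Legendre transform. We write $H(\theta)=\nabla^2\psi^*(\theta)$.

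**Definition 1:** A mirror map is *regular* if $\psi^*\in C^2$ and $\mu I\preceq H(\theta)\preceq LI$ everywhere, for some $0<\mu\le L$.

The *p-norm link* [Gen03] has $\psi^*(\theta)=\frac12\|\theta\|_p^2$. Throughout, $p>2$ and $1/p+1/q=1$. Put $\nu=\|\theta\|_p$ and $y_i=\operatorname{sign}(\theta_i)|\theta_i|^{p-1}$. For $\theta\ne0$,

$$\nabla\psi^*(\theta)=\nu^{2-p}y,\qquad H(\theta)=\nu^{2-p}\Big[(p-1)\operatorname{diag}(|\theta_i|^{p-2})-(p-2)\frac{yy^T}{\nu^p}\Big]. \tag{2}$$

This map is not regular, but by Cauchy–Schwarz $H(\theta)$ is positive definite wherever no coordinate vanishes.

## 2 Proposed Framework: Safe Mirror Maps

Algorithm 1 is the tabular action-value form of the method of [ML12], without eligibility traces. The sparsity parameter is $\beta=0$ unless stated otherwise.

---

**Algorithm 1** Tabular Mirror-Descent Q-learning

Given $Q_0$, for $t=0,1,\dots$:

1. Compute $\theta_t=\nabla\psi(Q_t)$.
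2. Sample a reward $r_t$ and a next state $s'$ from the pair $i_t$.
3. Set $\delta_t=r_t+\gamma\max_aQ_t(s',a)-Q_{t,i_t}$ and $\tilde\theta=\theta_t+\alpha_t\delta_te_{i_t}$.
4. Soft-threshold every coordinate of $\tilde\theta$ at level $\alpha_t\beta$.
5. Set $Q_{t+1}=\nabla\psi^*(\tilde\theta)$.

---

**Definition 2:** A mirror map on $\mathbb R^n$ is *safe* if $Q_t\to Q^*$ almost surely for every MDP with $n$ pairs, every schedule and every $Q_0$.

The candidates for safety are the maps

$$\psi^*(\theta)=\sum_{i=1}^nf_i(\theta_i)+g\Big(\sum_{i=1}^n\theta_i\Big),\qquad f_i,g\in C^2. \tag{3}$$

Under such a map, updating one entry shifts all the other action values by a common amount. The Hessian is $\operatorname{diag}(h)+c\mathbf 1\mathbf 1^T$, where $h_i=f_i''(\theta_i)$ and $c=g''(\sum_j\theta_j)$. The permitted size of the shift is given by

$$h_i>0\quad\text{and}\quad c\Big(\sum_{j\ne i}\frac1{h_j}-\frac1{h_i}\Big)\le1\qquad\text{for every } i. \tag{4}$$

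## 3 Convergence Analysis

**Theorem 1** Let $n\ge4$. A regular mirror map is safe if and only if it has the form (3) and satisfies (4) at every $\theta$. For any other regular map, there are an MDP with deterministic transitions and bounded rewards, and a deterministic schedule with $\alpha_t=1/(t+1)$, such that from every $Q_0$ the iterates almost surely have no limit.

Section 3.1 proves sufficiency. Section 3.2 reduces necessity to a question about matrices, which Section 3.3 answers.

### 3.1 Sufficiency

Let $z_i$ be an increasing bi-Lipschitz function of $\theta_i$, for each $i$. A *face* is a function $\chi(z)=w\min_{i\in I}\sigma z_i$, where $I$ is a nonempty set of indices, $\sigma=\pm1$ and $w\in[1,2]$. Let $N$ be the maximum of a finite family of faces that includes every $\pm z_i$, so that $\|z\|_\infty\le N(z)\le2\|z\|_\infty$. Put $G_t=1+\max_{s\le t}N(z_s)$. The device of dividing the noise by a running maximum comes from [Tsi94].

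**Lemma 1** Suppose that along a schedule

$$\theta_{t+1}=\theta_t+\alpha_tF_te_{i_t}+u_t,$$

where $F_t=O(G_t)$ and $\sum_tu_t/G_t$ converges. Suppose there are $\epsilon\in(0,1)$, $R_0>0$ and $t_0$ such that, for all $t\ge t_0$, all $R\ge R_0$ and every face in the family,

$$N(z_t)\le R,\quad \chi(z_t)\ge(1-\epsilon)R,\quad i_t\in I\qquad\Longrightarrow\qquad\sigma F_t\le-\epsilon R. \tag{5}$$

Then $\limsup_tN(z_t)\le R_0$.

**Proof:** Since $G_t$ is nondecreasing, summation by parts gives $\sup_{t\ge s}\|\sum_{k=s}^tu_k\|/G_t\to0$ as $s\to\infty$. Let $s\ge t_0$ and $R\ge R_0$. Suppose $N(z_k)\le R$ and $\chi(z_k)\ge(1-\epsilon)R$ for $s<k\le t$. By (5), the drift at these steps cannot increase $\sigma\theta_i$ for $i\in I$. Only step $s$ and the noise remain, so

$$\chi(z_{t+1})\le\chi(z_s)+\epsilon_sG_t, \tag{6}$$

where $\epsilon_s\to0$ does not depend on $t$, $R$ or $\chi$.

Choose $\tau\ge t_0$ with $\epsilon_s\le\epsilon/4$ for all $s\ge\tau$. Choose $R\ge\max(R_0,1)$ with $(1-\epsilon)R>G_\tau$. Suppose $t+1$ is the first time that some face $\chi$ exceeds $R$, so that $G_t\le2R$. Let $s\in[\tau,t]$ be the last time with $\chi(z_s)<(1-\epsilon)R$. Then (6) gives $\chi(z_{t+1})<R$, a contradiction. Hence $G_t$ is bounded and $\sum_tu_t$ converges.

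Now suppose $\ell=\limsup N(z_t)>R_0$, and choose $R$ with $(1-\epsilon)R<\ell<R$. Each face is below $(1-\epsilon)R$ infinitely often, since otherwise (5) would drive $\sigma\theta_{t,i}$ to $-\infty$ for $i\in I$. By (6), each face then has limit superior at most $(1-\epsilon)R<\ell$, a contradiction. ∎

For Algorithm 1, take $F_t=(TQ_t-Q_t)_{i_t}$ and $u_t=\alpha_t(\delta_t-F_t)e_{i_t}$. All links considered here grow at most linearly. Thus $F_t=O(G_t)$, and $\sum_tu_t/G_t$ is a martingale with conditional variances $O(\alpha_t^2)$, which converges almost surely. Only (5) needs to be checked.

**Proof of sufficiency in Theorem 1:** We first bound the coefficients. We have $h_i=H_{ii}-H_{ij}\le2L$. If $c\le0$, then $h_i\ge\mu$. If $c>0$, adding (4) for two indices other than $i$ gives $c\le h_i$, so $h_i\ge\mu/2$. Put $\kappa_i=c/h_i$. Then

$$1+\sum_i\kappa_i=\frac{\det H}{\prod_ih_i}\ge\Big(\frac{\mu}{2L}\Big)^n,$$

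and so $|\kappa_i|\le1$ for either sign of $c$.

We claim that there is $\eta_0\in(0,1]$ such that, at every $\theta$, for all $i\ne j$ and all $\|z\|_\infty\le R$,

$$z_i+\kappa^Tz\ge\eta_0(R+z_j)-2(R-z_i). \tag{7}$$

The left side equals $Y-(1+\kappa_i)(R-z_i)$, where $Y=(1+\kappa_i)R+\sum_{l\ne i}\kappa_lz_l$. There are three cases.

- If $c\le0$, then $Y\ge(1+\sum_l\kappa_l)R\ge(\mu/2L)^nR$.
- If $0<c\le\mu/(4n)$, then every $\kappa_l\le1/(2n)$, so $Y\ge R/2$.
- If $c>\mu/(4n)$, then (4) gives $Y\ge\sum_{l\ne i}\kappa_l(R+z_l)\ge\frac{\mu}{8nL}(R+z_j)$.

Since $R\ge(R+z_j)/2$, the claim follows.

Let $\theta^*=\nabla\psi(Q^*)$ and $z_i=f_i'(\theta_i)-f_i'(\theta_i^*)$. Then $x=Q-Q^*=z+b(z)\mathbf 1$, where $b(0)=0$ and $\nabla b=\kappa$. Averaging $\kappa$ over the segment from $0$ to $z$ shows that $x_i$ also obeys the lower bound (7). The upper bound in (1) equals $\gamma(\max_lz_l-z_i)-(1-\gamma)x_i$. With $\eta=(1-\gamma)\eta_0$, we obtain

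$$(TQ-Q)_i\le2(R-z_i)-\eta(R+z_j)\qquad(j\ne i,\ \|z\|_\infty\le R). \tag{8}$$

The same holds with the signs of $z$ and $TQ-Q$ reversed.

Set $\rho=\eta/8$ and $\epsilon=\eta\rho/3$. Use the faces $\sigma z_i$ and $(1-\rho)^{-1}\min(\sigma z_i,\sigma z_j)$ for $i\ne j$. By symmetry it suffices to check (5) for $\sigma=1$. Assume $N(z)\le R$.

Suppose $z_i\ge(1-\epsilon)R$. At most one coordinate is below $-(1-\rho)R$, so some $j\ne i$ has $R+z_j\ge\rho R$. The right side of (8) is then at most $(2\epsilon-\eta\rho)R=-\epsilon R$.

Suppose instead that $z_i,z_j\ge(1-\rho)(1-\epsilon)R$. The right side of (8) is then at most $(2\rho+2\epsilon-\eta)R\le-\epsilon R$.

Thus (5) holds for every $R_0>0$, and Lemma 1 gives $z_t\to0$. ∎

### 3.2 From Instability to Nonconvergence

Given a positive definite matrix $H$, a successor map $\pi$ on $\{1,\dots,n\}$ and a discount factor $\gamma$, the linearized update of entry $i$ is

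$$A_i=e_i(\gamma e_{\pi(i)}-e_i)^TH.$$

**Definition 3:** $H$ is *stable* if, for every $\pi$ and every $\gamma\in[0,1)$, all finite products of matrices $\exp(sA_i)$ with $s\ge0$ have spectral radius at most one.

If $B$ has spectral radius above one, write $v=v^++v^-$ for the spectral decomposition corresponding to its eigenvalues of modulus $>1$ and $\le1$. Call an index $j$ *expanding* if $e_j^+\ne0$. Such an index always exists. The next lemma is in the spirit of [Pem90], but allows the drift to switch with time.

**Lemma 2** Let $\psi^*$ be $C^2$ near $\theta^\circ$, and put $H=H(\theta^\circ)$. Let $\xi_0,\xi_1,\dots$ be independent and uniform on $[-1,1]$, let $\theta_t$ be a measurable function of $\xi_0,\dots,\xi_{t-1}$, and put $Q_t=\nabla\psi^*(\theta_t)$. Suppose that whenever $\theta_t$ and $\theta_{t+1}$ lie in a fixed neighborhood of $\theta^\circ$,

$$\theta_{t+1}=\theta_t+\alpha_t\big(\xi_t+\gamma Q_{t,\pi(i_t)}-Q_{t,i_t}\big)e_{i_t}+b_t, \tag{9}$$

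where $i_t$, $\alpha_t>0$ and $b_t$ are deterministic. Suppose time is divided into blocks of bounded total stepsize, over which the time-ordered products of $I+\alpha_tA_{i_t}$ converge to a matrix $B$ of spectral radius above one. Suppose also that every block ends with an update of the same expanding index $j$. Then $\Pr(\theta_t\to\theta^\circ)=0$.

**Proof:** Choose norms on the two spectral subspaces with $\|Bv^+\|\ge a\|v^+\|$ and $\|Bv^-\|\le a'\|v^-\|$, where $1<a'<a$. Scale them so that $e_j$ lies in the cone $\|v^-\|\le\|v^+\|$. Every matrix close enough to $B$ preserves this cone, and on it multiplies $\|v^+\|$ by at least $a'$.

Consider two runs that stay in a ball $U$ about $\theta^\circ$ and receive the same noise during a block. At each step their difference is multiplied by $I+\alpha_tA_{i_t}$, with $H$ replaced by the average Hessian on the segment between them. If $U$ is small and the block is late, the product is close to $B$.

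Let $t$ be the last step of a late block, and fix all the noise except $\xi_t$. If two values of $\xi_t$ both kept the run in $U$ from time $t$ onward, the runs would differ at time $t+1$ by a nonzero multiple of $e_j$. Their difference would then grow without bound, which is impossible in $U$. By Fubini's theorem, the probability of remaining in $U$ from time $t$ onward is zero. A countable union over $t$ completes the proof. ∎

**Lemma 3** Suppose $\psi^*$ is $C^2$ near $\theta^\circ$, and $H(\theta^\circ)$ is positive definite but not stable. Then there is a counterexample of the kind described in Theorem 1.

**Proof:** Choose $\pi$, $\gamma<1$ and a product $B=\exp(s_kA_{j_k})\cdots\exp(s_1A_{j_1})$ of spectral radius above one. By appending factors with small positive $s_l$, we may assume that every index occurs with $s_l>0$.

Take $n$ states with one action each. State $i$ moves to $\pi(i)$ with reward $Q_i^\circ-\gamma Q^\circ_{\pi(i)}+\xi_t$, where $Q^\circ=\nabla\psi^*(\theta^\circ)$. Then $Q^*=Q^\circ$.

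In each block, for $l=1,\dots,k$, update $j_l$ until the stepsizes spent in that phase first exceed $s_l$. Finish the block with one update of a fixed expanding index. Since $\alpha_t\to0$, the block products tend to $B$, and Lemma 2 excludes convergence to $Q^*$.

No other limit is possible. Each series $\sum_{t:i_t=i}\alpha_t\xi_t$ converges almost surely. If $Q_t\to\bar Q$, then $\theta_t$ converges, and hence so does each $\sum_{t:i_t=i}\alpha_t(TQ_t-Q_t)_i$. This forces $T\bar Q=\bar Q$. ∎

### 3.3 Structure of Stable Matrices

**Lemma 4** If $n\ge4$ and $H$ is stable, then $H=\operatorname{diag}(h)+c\mathbf 1\mathbf 1^T$, with $h$ and $c$ satisfying (4).

The proof uses stars, as in [Bai95], and adversarial update orders, as in [CM69]. Its main point is that an undiscounted three-state cycle can oscillate without loss. A fourth state can then amplify the oscillation, unless it affects the three states equally.

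**Proof:** Let $\mathcal S$ be the closure of the set of products in Definition 3, for given $\pi$ and $\gamma$. By continuity, its elements have spectral radius at most one, even when $\gamma=1$. For a vector $v$, write $x=Hv$.

For a set $Z$ of indices, let $M_Z=(H_{ij}-\gamma H_{\pi(i)j})_{i,j\in Z}$. By the Lie product formula, $\mathcal S$ contains $\exp(s\sum_{i\in Z}A_i)$, which acts on $\mathbb R^Z$ as $\exp(-sM_Z)$. Hence $\det M_Z\ge0$.

If all eigenvalues of $M_Z$ have positive real part, letting $s\to\infty$ gives a projection $\Pi_Z\in\mathcal S$. It changes only the coordinates of $v$ in $Z$, so as to make $x_i=\gamma x_{\pi(i)}$ for $i\in Z$. For a single index, the whole segment from $I$ to $\Pi_i=I+A_i/M_{\{i\}}$ lies in $\mathcal S$.

When only indices in a set $U$ are updated, $\mathbb R^U$ is invariant. We may then compute with the principal submatrix $H_U$.

*Step 1: stars.* Let $i\in U$, $Z=U\setminus\{i\}$ and $\pi\equiv i$. Let $w\in\mathbb R^U$ equal $1$ at $i$ and $\gamma$ elsewhere, and put $\omega(\gamma)=(H_U^{-1}w)_i$. Cramer's rule gives $\det M_Z=\omega(\gamma)\det H_U$. The function $\omega$ is affine with $\omega(0)>0$ and $\omega(1)\ge0$, so it is positive for $\gamma<1$.

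Suppose the eigenvalues of $M_Z$ have positive real part for all $\gamma<1$. After $\Pi_Z$ we have $x=x_iw$, so $v_i=\omega x_i$. Then $\Pi_i$ subtracts $x_i/H_{ii}$ from $v_i$. Thus $\Pi_i\Pi_Z$ multiplies $v_i$ by $1-1/(\omega H_{ii})$, which is therefore an eigenvalue and must be at least $-1$. Letting $\gamma\to1$ gives

$$2H_{ii}(H_U^{-1}\mathbf 1)_i\ge1. \tag{10}$$

In particular, $\det M_Z>0$ at $\gamma=1$.

The supposition holds for $|U|=2$, where $M_Z$ is a positive scalar. Hence $a_{ij}:=H_{ii}-H_{ij}>0$ for all $i\ne j$. It then holds for $U=\{i,j,k\}$, where $M_Z$ has positive diagonal and positive determinant. Expanding that determinant at $\gamma=1$ gives

$$a_{ki}a_{jk}+a_{kj}a_{ji}-a_{kj}a_{jk}>0. \tag{11}$$

Its nonvanishing also says that any two columns of $H_U$ are independent modulo $\mathbf 1$.

*Step 2: cycles.* Label any three indices $1,2,3$, and take $\gamma=1$ and $\pi:1\to2\to3\to1$. If $x_1=x_3$ and $x_2-x_1=\Delta$, then after $\Pi_1$ we have $x_2=x_1$ and $x_3-x_2=-\Delta a_{13}/a_{12}$. Continuing around the cycle, $B=\Pi_3\Pi_2\Pi_1$ restores $x_1=x_3$ and multiplies $\Delta$ by

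$$-\frac{a_{13}a_{21}a_{32}}{a_{12}a_{23}a_{31}}.$$

The reversed cycle has the reciprocal multiplier, so both multipliers equal $-1$.

This is Kolmogorov's cycle condition for the array $a$. Fix an index $o$, and set $\lambda_o=1$ and $\lambda_i=a_{io}/a_{oi}$. Then $d_{ij}=a_{ij}/\lambda_i$ is symmetric. Put $d_{ii}=0$. For distinct indices, (11) becomes

$$d_{jk}<d_{ji}+d_{ik}. \tag{12}$$

*Step 3: a fourth state.* Add any further index, labeled $4$, with $\pi(4)=k\in\{1,2\}$. Put

$$P_1=d_{14}d_{23},\qquad P_2=d_{24}d_{13},\qquad P_3=d_{34}d_{12},$$

$$v(\sigma_1,\sigma_2,\sigma_3)=\Big(\frac{\sigma_1d_{23}}{\lambda_1},\frac{\sigma_2d_{13}}{\lambda_2},\frac{\sigma_3d_{12}}{\lambda_3},0\Big).$$

Since $x_j-x_1=\sum_i\lambda_iv_i(d_{i1}-d_{ij})$, at the point $v(\sigma,1,-1)$ we have

$$x_2-x_1=(1-\sigma)d_{12}d_{23},\quad x_3-x_1=-(1+\sigma)d_{13}d_{23},\quad x_4-x_1=P_3-P_2-\sigma P_1. \tag{13}$$

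By (13) and its relabelings, $\Pi_1,\Pi_2,\Pi_3$ flip the three signs of $v_0=v(-1,1,-1)$ in turn. Thus $Bv_0=-v_0$. Also, $B$ annihilates $e_1$ and fixes the plane $\{x_1=x_2=x_3\}$ in $\mathbb R^4$. So $-1$ is a simple eigenvalue. Its left eigenvector is

$$\ell_1(v)=\frac{x_2-x_1}{d_{12}}-\frac{x_3-x_1}{d_{13}},$$

because $\ell_1$ vanishes on $e_1$ and on that plane, while $\ell_1(v_0)=2d_{23}$.

For $\sigma\in[-1,1]$, let $C$ be the matrix on the segment from $I$ to $\Pi_1$ with $Cv_0=v(\sigma,1,-1)$. Then $BC=B$, and $B(I+uA_4)C\in\mathcal S$ for small $u\ge0$. At $u=0$, the eigenvalue $-1$ of this matrix has derivative

$$\frac{\ell_1(BA_4Cv_0)}{\ell_1(v_0)}=\frac{\ell_1(e_4)(x_4-x_k)}{2d_{23}},$$

with $x$ as in (13). Stability requires this to be nonnegative for all $\sigma\in[-1,1]$ and both values of $k$. There are two consequences.

(a) If $|P_2-P_3|<P_1$, then $x_4-x_1$ takes both signs, so $\ell_1(e_4)=0$.

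(b) If $\ell_1(e_4)\ne0$ and $P_3\ge P_2$, then $x_4>x_1$ at $\sigma=-1$. Hence $\ell_1(e_4)>0$, and so $x_4\ge x_2$ there. That is, $P_1-P_2+P_3\ge2d_{12}d_{23}$.

Define $\ell_2$ and $\ell_3$, up to sign, by permuting the labels $1,2,3$. Each $\ell_i$ depends only on $(x_1,x_2,x_3)$ modulo $\mathbf 1$. In that two-dimensional space its kernel is spanned by column $i$ of $H_{\{1,2,3\}}$, and these kernels are distinct by Step 1. So if two of the numbers $\ell_i(e_4)$ vanish, then $H_{14}=H_{24}=H_{34}$, or equivalently $d_{14}=d_{24}=d_{34}$.

Suppose $d_{14},d_{24},d_{34}$ are not all equal. Choose the labels so that $P_3$ is the largest product. Then $|P_1-P_2|<P_3$, and (a) gives $\ell_3(e_4)=0$. Thus $\ell_1(e_4)$ and $\ell_2(e_4)$ are nonzero. Adding (b) to its counterpart with $1$ and $2$ exchanged gives

$$d_{34}\ge d_{13}+d_{23}.$$

In particular, $d_{13},d_{23},d_{43}$ are not all equal. Exchanging $3$ and $4$ leaves $P_3$ the largest product, so the same argument gives $d_{34}\ge d_{14}+d_{24}$. The sum of these two inequalities contradicts (12).

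*Step 4: the curvature bound.* By Step 3, the off-diagonal entries within each column of $H$ are equal. By symmetry they all equal one number $c$, and $h_i=H_{ii}-c>0$ by Step 1. For the star on all $n$ indices,

$$M_Z=\gamma\operatorname{diag}(h)_Z+(1-\gamma)H_Z$$

is positive definite, so (10) applies. Finally, $(H^{-1}\mathbf 1)_i=h_i^{-1}/(1+c\sum_jh_j^{-1})$, with a positive denominator. Substituting this into (10) gives (4). ∎

**Proof of necessity in Theorem 1:** If some $H(\theta)$ is not stable, Lemma 3 supplies the counterexample. Otherwise Lemma 4 shows that all mixed second derivatives of $\psi^*$ equal one continuous function $c(\theta)$. For distinct $i,j,k$ we have, as distributions,

$$\partial_kc=\partial_k\partial_i\partial_j\psi^*=\partial_jc.$$

Hence $c(\theta)=g''(\sum_i\theta_i)$ for some $g\in C^2$. The function $\psi^*-g(\sum_i\theta_i)$ has diagonal Hessian and is therefore separable. This gives (3), and Lemma 4 gives (4). ∎

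## 4 Results: Fixed p-norm Link

Lemmas 3 and 4 do not require regularity. The off-diagonal entries in (2) are unequal at $\theta=(1,-1,\dots,-1)$, so the p-norm link is unsafe for all $p>2$ and $n\ge4$. It also fails along a single trajectory with ordinary exploration.

Consider an MDP with one state and $n=m+1$ actions, under either of two behaviors. In the first, actions are drawn independently, with action $1$ being $K>0$ times as likely as each other action. The second is $\varepsilon$-greedy, for which we put $K=1+n(1-\varepsilon)/\varepsilon$. Uniform exploration has $K=1$. Let the stepsizes be deterministic and positive, with $\sum\alpha_t=\infty$ and $\sum\alpha_t^2<\infty$.

**Theorem 2** Suppose

$$\gamma(p-2)m^{1/q}>p\big(1+K(1-\gamma)m^{1-2/p}\big). \tag{14}$$

Then there are mean rewards such that, with independent reward noise uniform on $[-1,1]$, the p-norm iterates almost surely have no limit, from any $Q_0$. For independently drawn actions, the same holds for each $\beta\ge0$.

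**Proof:** Let $\theta^\circ$ be a positive multiple of $(m^{1/p},-1,\dots,-1)$, and put $Q^\circ=\nabla\psi^*(\theta^\circ)$. Let $D$ be the distribution proportional to $(K,1,\dots,1)$. Choose the mean rewards

$$\bar r_i=Q_i^\circ-\gamma Q_1^\circ+\beta\operatorname{sign}(Q_i^\circ)/D_i.$$

The only possible limit is $Q^\circ$. For $\beta=0$, this follows as in Lemma 3. For $\beta>0$, suppose $Q_t\to\bar Q$. Thresholding subtracts $\alpha_t\beta$ times a subgradient of $\|\cdot\|_1$ at $\theta_{t+1}$, and the link preserves signs. Summing the recursion and dividing by the partial sums of $\alpha_t$ gives $D_i(T\bar Q-\bar Q)_i\in\beta\,\partial|\cdot|(\bar Q_i)$. Thus $\bar Q$ is fixed by $T$ followed by soft thresholding at levels $\beta/D_i$. That map contracts the maximum norm and fixes $Q^\circ$.

Near $\theta^\circ$, action $1$ is the unique greedy action. Let $i_t$ denote the action that the exploration randomness selects when action $1$ is greedy. These indices are independent with law $D$. Condition on the exploration randomness. Then (9) holds with $\pi\equiv1$, since thresholding that ends near $\theta^\circ$ is a translation.

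Put $\bar A=\sum_iD_iA_i$. The plane of vectors $(a,b,\dots,b)$ is invariant under both $H=H(\theta^\circ)$ and $\bar A$. By (2), up to a positive factor, $H$ acts on $(a,b)$ as

$$\hat H=\begin{pmatrix}p\,m^{1-2/p}&(p-2)m^{1/q}\\(p-2)m^{-1/p}&p\end{pmatrix},\qquad\text{and }\bar A\text{ acts as}\quad\begin{pmatrix}-K(1-\gamma)&0\\ \gamma&-1\end{pmatrix}\hat H.$$

Condition (14) says that the last product has positive trace. Hence $B=\exp\bar A$ has spectral radius above one.

Let $j$ be an expanding index. End each block at the first occurrence of $j$ after the block's total stepsize exceeds one. Almost surely, $\sum_t\alpha_t(\mathbb 1\{i_t=i\}-D_i)$ converges for every $i$. Consequently the total stepsize of a block tends to one. Summation by parts and Gronwall's inequality then show that the block products tend to $B$. Lemma 2 excludes convergence to $Q^\circ$. ∎

Since $1/q>1-2/p$, uniform exploration satisfies (14) for every $p>2$ and $\gamma>0$ once $n$ is large. For a concrete instance, take $p=4$, $\gamma=3/4$ and $17$ uniformly explored actions, one with mean reward $2$ and the rest with mean reward $-7$. Here $Q^*=(8,-1,\dots,-1)$, and (14) reads $12>8$.

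Mahadevan and Liu start with $p$ of logarithmic order in the dimension. For the choice $p=2\ln n$ of [SST11], uniform exploration satisfies (14) for all large $n$ whenever $\gamma>1/(1+\sqrt e)\approx0.378$.

**Theorem 3** With the p-norm link, the iterates are almost surely bounded for every MDP and schedule. If $8p\gamma n^{1/q}<1$, they converge almost surely to $Q^*$.

**Proof:** Apply Lemma 1 with $z=\theta$ and $N=\|\cdot\|_\infty$. Let $\bar r$ be the vector of mean rewards, and take $\epsilon$ small enough that $(1-\epsilon)^{p-1}>\gamma$. If $\|\theta\|_\infty\le R$ and $\theta_i\ge(1-\epsilon)R$, then $\nu^{p-2}\le nR^{p-2}$, and (2) gives

$$(TQ-Q)_i\le\|\bar r\|_\infty-\big((1-\epsilon)^{p-1}-\gamma\big)R/n.$$

This bound and its counterpart with signs reversed give (5) for small $\epsilon$ and large $R_0$. So the iterates are bounded and $\sum_tu_t$ converges.

The argument of Lemma 1 now applies to single coordinates. If the drift of $\theta_i$ is eventually bounded above by a negative constant whenever $\theta_{t,i}\ge a$, then $\limsup\theta_{t,i}\le a$. The symmetric statement also holds.

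Let $E=\limsup\|Q_t-Q^*\|_\infty$, and fix $\Delta>\gamma E$. Eventually $\|TQ_t-Q^*\|_\infty\le\Delta$. Let $\nu_-$ and $\nu_+$ be the lower and upper limits of $\nu_t=\|\theta_t\|_p=\|Q_t\|_q$. Define the interval

$$J_i=\{\nu^{p-2}a:\ \nu_-\le\nu\le\nu_+,\ |a-Q_i^*|\le\Delta\}.$$

We have $\nu_t^{p-2}(TQ_t-Q_t)_i=\nu_t^{p-2}(TQ_t)_i-y_{t,i}$, and $\nu_t$ is bounded. The single-coordinate statement therefore shows that every limit point of $y_{t,i}$ lies in $J_i$.

Put $\nu^*=\|Q^*\|_q$ and $s=n^{1/q}\Delta$. Since $\|y_t\|_q=\nu_t^{p-1}$, a subsequence with $\nu_t\to\nu_+$ gives $\nu_+\le\nu^*+s$. If $\nu^*\le3ps$, it follows that

$$E\le\nu_++\nu^*\le(6p+1)s.$$

Otherwise some $|Q_i^*|$ exceeds $\Delta$, say $Q_i^*>\Delta$. By (2), $Q_i\le\max(\theta_i,0)$. So the drift of $\theta_i$ is eventually bounded below by a positive constant whenever $\theta_i\le(Q_i^*-\Delta)/2$, and hence $\nu_->0$. A subsequence with $\nu_t\to\nu_-$ now gives

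$$\nu_-\ge\big\|(|Q^*|-\Delta\mathbf 1)_+\big\|_q\ge\nu^*-s.$$

Thus $\Lambda=(\nu_+/\nu_-)^{p-2}$ satisfies

$$\Lambda^{-1}\ge(1-2s/\nu^*)^p\ge1-2ps/\nu^*>1/3.$$

Each limit point of $Q_{t,i}$ has the form $\lambda a$, with $\lambda\in[\Lambda^{-1},\Lambda]$ and $|a-Q_i^*|\le\Delta$. Therefore

$$E\le\Lambda\Delta+(\Lambda-1)\nu^*\le(6p+3)s.$$

In both cases $E\le8pn^{1/q}\Delta$. Letting $\Delta\downarrow\gamma E$ gives $E=0$. ∎

**Corollary 1** Let $\gamma_p(n)$ be the supremum of those $\gamma_0<1$ for which the p-norm iterates converge to $Q^*$ on every MDP with $n\ge2$ pairs and $\gamma\le\gamma_0$, under every schedule and initialization. Then

$$\frac1{8p}\,n^{-1/q}\le\gamma_p(n)\le\frac p{p-2}\,(n-1)^{-1/q}.$$

**Proof:** The lower bound is Theorem 3. For the upper bound, take $K$ small in Theorem 2. ∎

## 5 Results: Decaying p-norm Link

One experiment in [ML12] lowers $p$ toward $2$ during learning. In the tabular setting this is enough for convergence.

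**Theorem 4** Let $p_t$ be any deterministic nonincreasing sequence with limit $2$. Run step $t$ of Algorithm 1 with $\psi_t^*=\frac12\|\cdot\|_{p_t}^2$. Then $Q_t\to Q^*$ almost surely for every MDP, schedule and initialization.

**Proof:** The map $\Gamma_r(w)=\nabla\frac12\|w\|_r^2$ is homogeneous of degree one. For $r$ in a compact subinterval of $(1,\infty)$, its derivative in $r$ is bounded on the unit sphere, because $s^{r-1}\log s$ is bounded on $(0,1]$. Hence

$$\|\Gamma_r(w)-\Gamma_{r'}(w)\|\le C|r-r'|\,\|w\|. \tag{15}$$

Apply Lemma 1 with $\theta_t=\Gamma_{q_t}(Q_t)$, $z_t=\theta_t-Q^*$ and $N=\|\cdot\|_\infty$. Changing the map adds the term $\Gamma_{q_{t+1}}(Q_{t+1})-\Gamma_{q_t}(Q_{t+1})$ to $u_t$. Almost surely $\alpha_t\delta_t/G_t\to0$, so $Q_{t+1}=O(G_t)$. By (15), the added term is $O((p_t-p_{t+1})G_t)$. Thus $\sum_tu_t/G_t$ still converges.

Since $\Gamma_2$ is the identity, (15) also gives $\|Q_t-\theta_t\|=o(1)(1+\|z_t\|)$. Under the premises of (5), inequality (1) yields

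$$\sigma F_t\le\gamma R-(1-\epsilon)R+o(1)(1+R).$$

With $\epsilon=(1-\gamma)/3$, condition (5) holds for each $R_0>0$ from some time onward. Hence $z_t\to0$ and $Q_t\to Q^*$. ∎

## 6 Comparison of Link Functions

| Conjugate $\psi^*$, with $n\ge4$ | Converges for every MDP and schedule? |
|---|---|
| $\sum_if_i(\theta_i)$, regular | Yes |
| Form (3), regular, with $g$ concave | Yes |
| $\frac12\lVert\theta\rVert_2^2+\frac c2(\sum_i\theta_i)^2$ with $c>-1/n$ | Exactly when $c\le1/(n-2)$ |
| Regular, with two unequal mixed second derivatives at some point | No |
| $\frac12\lVert\theta\rVert_p^2$ with fixed $p>2$ | No, although the iterates stay bounded |
| $\frac12\lVert\theta\rVert_{p_t}^2$ with $p_t\downarrow2$ | Yes |

Among regular maps, nonlinearity within each coordinate is harmless, and so is a limited coupling that moves all the other entries equally. Every other coupling causes failure on some problem, however weak it is. In the p-norm link, the coupling comes entirely from the normalizing factor $\|\theta\|_p^{2-p}$.

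## 7 Summary and Future Work

We characterized the regular mirror maps that retain the convergence guarantee of tabular Q-learning when $n\ge4$. For the p-norm link, we gave a counterexample with one state, found the order in $n$ of the critical discount factor, and proved convergence when $p$ decays to $2$.

Several questions remain. Theorem 1 ranges over all schedules and all ways of dividing the $n$ entries among states. The class of safe maps may be larger if sampling is stationary or the division is fixed. The theorem also leaves open tables of size two and three, and sufficiency for maps that are not regular. Finally, the bounds in Corollary 1 differ by a factor of order $p$ when $p$ is large.
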